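# A Large-data Separation of V-optimal and Σ-optimal Active Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based active learning often selects its queries by minimizing a function of the predictive covariance of a Gaussian field. The standard choices are the trace (V-optimality), the sum of the entries (Σ-optimality) and the top eigenvalue (the cutoff frequency). Experiments suggest that V-optimality wastes labels on outliers, but the known guarantees do not distinguish it from Σ-optimality. We separate these criteria on geometric graphs with $n$ points and radius $\varepsilon$. With $N$ labels, the greedy Σ-optimal and cutoff rules have error $O(\sqrt{n\varepsilon^2/N})$ under harmonic prediction, and no rule that ignores the labels has a better worst-case rate. For $n\varepsilon^2\ll N\ll n$, both greedy rules optimize their criteria up to a factor $1+o(1)$. Their queries follow the square root of the data density and the uniform distribution, respectively. In contrast, in dimension at least four, V-optimality labels the points essentially in order of increasing density, with only $O(\sqrt n)$ exceptions. It then needs a constant fraction of all labels, which we identify, and it can misclassify nearly every unlabeled point. For any class whose boundary leaves the set of minimum density, V-optimality is consistent in the range $n\varepsilon^2\ll N\ll n$ if and only if $n\varepsilon^4\to0$.

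## I. Introduction

When labels are expensive and unlabeled points are plentiful, a learner has to decide which points are worth labeling. Graph-based methods make this decision from a similarity graph on the data. The same graph then spreads the acquired labels to the other points, most commonly by harmonic interpolation [1].

Harmonic interpolation is the conditional mean of a Gaussian field on the graph, so it is natural to choose queries that make the conditional covariance small. Ji and Han [2] minimize its trace, a criterion called V-optimality. Ma, Garnett and Schneider [3] minimize the sum of its entries, a criterion called Σ-optimality. Graph sampling theory maximizes an estimate of the cutoff frequency [4], [5]. At first order, this amounts to minimizing the top eigenvalue of the covariance [6].

These criteria behave differently in practice. Ma et al. found that Σ-optimality classifies better than V-optimality, and explained this informally by a preference for cluster centers over outliers. However, the guarantee they proved is the same for both. To our knowledge, no theorem accounts for the difference, and the large-data limit is not known for any of the three rules. We therefore ask:

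- Where does each rule place its queries as the dataset grows?
- How much does greedy selection lose against the best labeled set?
- How many labels does each rule need to recover a class?

We answer these questions for geometric graphs on a manifold, at every vanishing radius above the connectivity scale. Our contributions are the following.

- *Optimal accuracy of two greedy rules.* The Σ-optimal and cutoff rules recover a class as soon as $N\gg n\varepsilon^2$. No choice of labeled set does so with $O(n\varepsilon^2)$ labels.
- *Limiting query distributions.* For $n\varepsilon^2\ll N\ll n$, greedy selection is asymptotically exact for both criteria. If the data density is $\rho$, the query densities are proportional to $\sqrt\rho$ and to $1$.
- *A sharp threshold for V-optimality.* V-optimality succeeds at the same budgets when $n\varepsilon^4\to0$, which is possible only in dimension at most three. When $n\varepsilon^4$ stays bounded below, it fills a sublevel set of $\rho$. It then recovers a class only when that set covers the class boundary.

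The last result also holds for the exact minimizer of the trace. The failure therefore lies in the criterion, and better optimization cannot repair it.

Section II defines the model and the rules, and Section III reviews earlier work. Section IV states the results, which are proved in Section V. Section VI gives an explicit example, and Section VII lists what remains open.

## II. Preliminaries

### A. Data model

Let $\mathcal M$ be a compact, connected, smooth submanifold of Euclidean space, without boundary, of dimension $d\ge2$ and volume $|\mathcal M|$. The dataset $V$ consists of the first $n$ points of an i.i.d. sequence with law $\mu=\rho\,dx$. The density $\rho$ is continuous and positive.

A *class* is an open set $A\subset\mathcal M$ whose boundary $\partial A$ is a nonempty smooth hypersurface, with $A$ on one side of it. Querying a point $x$ reveals $1_A(x)$.

### B. Graph construction

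Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing and zero on $(1,\infty)$, with $\eta(1/2)>0$ and $\int_{\mathbb R^d}\eta(\|z\|)\,dz=1$. For distinct $x,y\in V$, put

$$W_{xy}=\frac1{n\varepsilon^d}\,\eta\Big(\frac{\|x-y\|}{\varepsilon}\Big),$$

and put $W_{xx}=0$. The degrees are $D_x=\sum_yW_{xy}$, the Laplacian is $L=D-W$, and the energy of a vector is $\mathcal E(v)=v^TLv$. The common factor in the weights affects neither the queries nor the predictions.

We assume throughout that $\varepsilon=\varepsilon_n$ satisfies

$$\varepsilon\to0,\qquad n\varepsilon^d/\log n\to\infty. \tag{1}$$

In particular $n\varepsilon^2\to\infty$, and $n\varepsilon^4\to\infty$ whenever $d\ge4$.

### C. Harmonic prediction and selection rules

Let $S\subset V$ be a labeled set of size $N$, with $1\le N<n$. The harmonic predictor $u$ minimizes $\mathcal E$ subject to $u=1_A$ on $S$. Its error is

$$\mathrm{err}_A(S)=\frac1n\sum_{x\in V}\big(u_x-1_A(x)\big)^2 .$$

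Thresholding $u$ at $1/2$ misclassifies at most a fraction $4\,\mathrm{err}_A(S)$ of the points. We call a rule *consistent* for $A$ if $\mathrm{err}_A(S)\to0$.

For $a\ge0$, let $G_a^S$ be the inverse of the restriction of $L+aI$ to $V\setminus S$, padded with zeros. For $a>0$, write $G_a=(L+aI)^{-1}$. A Neumann expansion in $W$ shows that the entries of $G_a^S$ are nonnegative and decrease as $S$ grows.

The predictive covariance is $K_S=G_0^S$. Block inversion gives

$$K_{S\cup\{x\}}=K_S-\frac{K_Se_xe_x^TK_S}{K_S(x,x)}. \tag{2}$$

The three criteria are

$$T(S)=\operatorname{tr}K_S,\qquad \Sigma(S)=\mathbf 1^TK_S\mathbf 1,\qquad \Lambda(S)=1/\|K_S\| .$$

Thus $\Lambda(S)$ is the smallest eigenvalue of $L$ restricted to $V\setminus S$.

Each greedy rule starts at an arbitrary vertex and breaks ties arbitrarily. Given $S$, it adds a vertex $x\notin S$ that maximizes the following score.

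1. *V-rule:* $\|K_Se_x\|^2/K_S(x,x)$, the decrease of $T$.
2. *Σ-rule:* $(K_S\mathbf 1)_x^2/K_S(x,x)$, the decrease of $\Sigma$.
3. *Cutoff rule:* $|\phi_x|$, where $\phi$ is an eigenvector for $\Lambda(S)$.

The third is the first-order rule of [4], applied to the unnormalized Laplacian.

A *V-design* is a set with $2\le|S|<n$ that is either produced by the V-rule, or whose value of $T$ cannot be lowered by exchanging one vertex. Every minimizer of $T$ among sets of a given size is a V-design.

### D. Focus of this paper

We study $\mathrm{err}_A(S)$ and the query distribution $\nu_S=N^{-1}\sum_{x\in S}\delta_x$ as $n\to\infty$. All statements hold almost surely, and inequalities are asserted for all sufficiently large $n$. The positive constants $c,C$ may depend on $\mathcal M,\rho,\eta,A$ and on fixed charts, but not on $n$ or $S$. We write $a\ll b$ for $a/b\to0$.

## III. Related work and connections

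Table I compares the closest results.

**Table I. Guarantees for labeled sets on graphs.**

| Work | Labeled set | Result |
|---|---|---|
| Ma et al. [3] | V-rule and Σ-rule | Reduction of the criterion within $1-1/e$ of the best |
| Gadde et al. [4], Anis et al. [5] | Cutoff rules | Recovery of signals below the cutoff, with a heuristic greedy step |
| Calder et al. [7] | Random | Threshold $N\approx n\varepsilon^2$, with rates up to logarithms |
| Miller and Calder [8] | Uncertainty sampling on a reweighted graph | Exploration guarantees in a continuum model |
| This work | Σ-rule and cutoff rule | Criterion within $1+o(1)$ of the best, query distribution, optimal error rate |
| This work | V-designs | Threshold in $n\varepsilon^4$, label complexity |

### A. Selection on a fixed graph

The guarantee of [3] comes from submodularity. It controls how much the criterion has been reduced, rather than the value that remains or the prediction error. Chamon and Ribeiro [9] prove related bounds for mean-square sampling of bandlimited signals.

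Maximizing $\Lambda$ is NP-hard on general graphs [10], and we know of no earlier approximation guarantee for the cutoff rule. The use of a Poincaré constant on the unlabeled set to control reconstruction, as in our Lemma 3, goes back to Pesenson [11].

### B. Large-data limits

Harmonic prediction degenerates when the number of labels is fixed [12]. Calder, Slepčev and Thorpe [7] located the transition at labeling rate $\varepsilon^2$ for random labels. Our labeled sets depend on the entire graph, so our estimates have to hold uniformly over all sets.

Von Luxburg, Radl and Hein [13] showed that effective resistances in large geometric graphs reduce to sums of inverse degrees. Lemma 2 is a resolvent version of that effect. We prove it by Nash's method [14]. Related Poincaré and heat kernel bounds appear in [15], [16]. The reciprocal recursion in Lemmas 5 and 7 is a standard device in greedy approximation [17].

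Anis, El Gamal, Avestimehr and Ortega [18] observed that labeling the sublevel set $\{\rho\le\max_{\partial A}\rho\}$ determines all other labels. They conjectured that its mass is the label complexity of bandlimited reconstruction. We use their observation in Theorem 4(b), and we show that the same mass is the label complexity of V-optimality.

## IV. Main results and Discussion

### A. Accuracy of the Σ-rule and the cutoff rule

Fix $o\in\mathcal M$ and $R>0$ with $3R$ below the injectivity radius. Let $\mathcal B$ be the family of geodesic balls centered at $o$ with radius in $[R,2R]$.

**Theorem 1.**

*(a) For every $1\le N<n$, the Σ-rule and the cutoff rule satisfy*

$$\Lambda(S)\ge cN/n,\qquad \mathrm{err}_A(S)\le C\sqrt{n\varepsilon^2/N}.$$

*The constant $C$ is uniform over $A\in\mathcal B$.*

*(b) Every set $S$ of size $N\le cn$ satisfies*

$$\sup_{A\in\mathcal B}\mathrm{err}_A(S)\ge c\min\big\{1,\sqrt{n\varepsilon^2/N}\big\}.$$

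*(c) For every class $A$ and any sets of size $O(n\varepsilon^2)$, we have $\liminf\mathrm{err}_A(S)>0$.*

Part (b) shows that the rate in (a) is optimal among rules that do not see the labels. Part (c) also applies to rules that do see them.

### B. Limiting query distributions

**Theorem 2.** *Let $n\varepsilon^2\ll N\ll n$ and $Z=\int_{\mathcal M}\sqrt\rho\,dx$.*

*(a) Both the Σ-rule and the minimizers of $\Sigma$ among sets of size $N$ satisfy*

$$\Sigma(S)=(1+o(1))\,\frac{Z^2n^2}{N},\qquad \nu_S\Rightarrow\frac{\sqrt\rho\,dx}{Z}.$$

*(b) Both the cutoff rule and the maximizers of $\Lambda$ among sets of size $N$ satisfy*

$$\Lambda(S)=(1+o(1))\,\frac{N}{n|\mathcal M|},\qquad \nu_S\Rightarrow\frac{dx}{|\mathcal M|}.$$

Random queries have density $\rho$. The Σ-rule keeps a weaker preference for dense regions, and the cutoff rule has none. Both give every open region a positive share of the budget.

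### C. A threshold for V-optimality

**Theorem 3.**

*(a) Suppose $\liminf n\varepsilon^4>0$. For every $\delta>0$ there is a constant $C_\delta$ such that every V-design, of any size, satisfies*

$$\Big|\Big\{x\in S:\ \rho(x)>\min_{y\in V\setminus S}\rho(y)+\delta\Big\}\Big|\le C_\delta\sqrt n .$$

*(b) Suppose $n\varepsilon^4\to0$. Then V-designs of size $N\gg n\varepsilon^2$ are consistent for every class.*

In case (a), every weak limit of $\nu_S$ with $\sqrt n\ll N\ll n$ is supported on the minimizers of $\rho$.

The mechanism is as follows. A query at $x$ removes the variance of $x$ itself, which is about $1/\rho(x)$, and it also lowers the variances elsewhere. In case (a), the second effect is significant for only $O(\sqrt n)$ queries. Harmonic prediction needs many more than $n\varepsilon^2$ labels in a region to resolve a boundary there. The two counts are of the same order when $n\varepsilon^4$ is of order one.

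### D. Label complexity

Let $t_A=\max_{\partial A}\rho$.

**Theorem 4.** *Suppose $\liminf n\varepsilon^4>0$, and let $S$ be V-designs with $N/n\to\beta\in[0,1)$.*

*(a) If $\beta<\mu\{\rho<t_A\}$, then $\liminf\mathrm{err}_A(S)>0$.*

*(b) If $\beta>\mu\{\rho\le t_A\}$, then $\mathrm{err}_A(S)=0$ for all large $n$.*

*(c) If $n\varepsilon^4\to\infty$ and $0<\beta<\mu\{\rho<\inf_A\rho\}$, then $n^{-1}\|u\|^2\to0$. Consequently, the fraction of misclassified points tends to $\mu(A)$.*

When the level set $\{\rho=t_A\}$ has measure zero, parts (a) and (b) determine the critical fraction of labels exactly.

**Corollary 1.** *Let $t_A>\min\rho$ and $n\varepsilon^2\ll N\ll n$. The Σ-rule and the cutoff rule are consistent for $A$. V-designs are consistent for $A$ if and only if $n\varepsilon^4\to0$. In particular, they are inconsistent at every radius satisfying (1) when $d\ge4$.*

## V. Proofs

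Randomness enters only through Lemma 1. All later arguments are deterministic, and they also apply along subsequences.

### A. Geometric estimates

A *chart* is a bi-Lipschitz map $\Phi:[0,1]^d\to\mathcal M$. For dyadic $r$, an *$r$-block* is the image of a dyadic cube of side $r$. Sums over a block $B$ run over its vertices, and $\bar v_B$ is the mean of $v$ over them.

**Lemma 1.**

*(a) The empirical measure of $V$ converges weakly to $\mu$, and $\max_x|D_x-\rho(x)|\to0$.*

*(b) In a fixed chart, each $r$-block with $r\ge\varepsilon/4$ has between $cnr^d$ and $Cnr^d$ vertices. For $r\ge\varepsilon$ and every $v$, the sum over all $r$-blocks satisfies*

$$\sum_{B}\sum_{x\in B}(v_x-\bar v_B)^2\le C(r/\varepsilon)^2\,\mathcal E(v). \tag{3}$$

*(c) If $\mathbf 1^Tv=0$, then $\mathcal E(v)\ge c\varepsilon^2\|v\|^2$. In particular, the graph is connected.*

*Proof.* See the Appendix. ∎

We will often use the following consequence of (a). If $f$ is $\ell$-Lipschitz, then $\mathcal E(f)\le Cm\varepsilon^2\ell^2$, where $m$ counts the vertices incident to an edge on which $f$ is not constant.

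For $a>0$, define

$$\theta_1(a)=\frac1{na}+\frac{\log(2+1/a)}{n\varepsilon^d},\qquad 
\theta_2(a)=\frac1{na^2}+\frac1{n\varepsilon^d}\begin{cases}a^{d/2-2},&d\le3,\\ \log(2+1/a),&d\ge4.\end{cases}$$

**Lemma 2.** *For all $x\in V$ and $a>0$,*

$$G_a(x,x)\le \frac1{D_x}+C\theta_1(a),\qquad \|G_ae_x\|\le\frac1{D_x}+C\sqrt{\theta_2(a)}. \tag{4}$$

*For every nonempty $S$ and $x\notin S$,*

$$1/D_x\le K_S(x,x)\le C. \tag{5}$$

*Proof.* Put $b(t)=n^{-1}+(n\varepsilon^d)^{-1}(1+t)^{-d/2}$. Given $\tau\ge1$, choose a dyadic $r\in[\varepsilon,1]$ within a factor of two of $\min\{1,\varepsilon\sqrt\tau\}$. On each $r$-block,

$$\sum_{x\in B}v_x^2\le\sum_{x\in B}(v_x-\bar v_B)^2+\frac{C}{nr^d}\Big(\sum_{x\in B}|v_x|\Big)^2 .$$

Sum over the blocks of finitely many charts that cover $\mathcal M$. By (3),

$$\|v\|^2\le C_1\tau\,\mathcal E(v)+Cb(\tau)\|v\|_1^2 . \tag{6}$$

Let $w=We_x$ and $F(t)=w^Te^{-tL}w$. The vector $v=e^{-tL/2}w$ is nonnegative, with $\|v\|_1=D_x$, $\|v\|^2=F(t)$ and $\mathcal E(v)=-F'(t)$. Integrating the differential inequality (6) from $t$ to $2t$ gives

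$$F(2t)\le e^{-t/(C_1\tau)}F(t)+Cb(\tau).$$

Fix $t_0\ge1$ with $e^{-t_0/C_1}\le2^{-1-d/2}$, and take $\tau=t/t_0$ for $t\ge t_0$. Since $b(t)\le2^{d/2}b(2t)$, we get

$$\frac{F(2t)}{b(2t)}\le\frac12\,\frac{F(t)}{b(t)}+C .$$

On $[0,2t_0]$ we have $F\le\|w\|^2\le C/(n\varepsilon^d)\le Cb$. Iterating shows that $F\le Cb$ on $[0,\infty)$. Therefore

$$w^TG_aw=\int_0^\infty e^{-at}F(t)\,dt\le C\theta_1(a),\qquad \|G_aw\|^2=\int_0^\infty te^{-at}F(t)\,dt\le C\theta_2(a).$$

The identities $(L+aI)e_x=(D_x+a)e_x-w$ and $w_x=0$ give

$$G_ae_x=\frac{e_x+G_aw}{D_x+a},\qquad G_a(x,x)=\frac1{D_x+a}+\frac{w^TG_aw}{(D_x+a)^2}.$$

This proves (4).

For (5), note that $K_S(x,x)$ is the maximum of $v_x^2/\mathcal E(v)$ over nonzero $v$ that vanish on $S$. The choice $v=e_x$ gives the lower bound. For the upper bound, let $\tilde v$ be $v$ minus its mean, and take $a=\varepsilon^2$. By Cauchy–Schwarz, (4) and Lemma 1(c), every vertex $z$ satisfies

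$$\tilde v_z^2\le G_a(z,z)\big(\mathcal E(v)+a\|\tilde v\|^2\big)\le C\mathcal E(v).$$

Since $v_x=\tilde v_x-\tilde v_y$ for any $y\in S$, the upper bound follows. ∎

### B. Bounds on the prediction error

**Lemma 3.** *Every labeled set satisfies $\mathrm{err}_A(S)\le C\varepsilon/\sqrt{\Lambda(S)}$.*

*Proof.* Let $r=\varepsilon/\sqrt{\Lambda(S)}$. We may assume $r\le1$, because $0\le u\le1$. Also $r\ge c\varepsilon$, because $\Lambda(S)\le\max_xD_x$. Using geodesic distance, define

$$f_+=\big(1-\operatorname{dist}(\cdot,A)/r\big)_+,\qquad f_-=\min\{1,\operatorname{dist}(\cdot,A^c)/r\}.$$

Then $f_-\le1_A\le f_+$.

The $(r+2\varepsilon)$-neighborhood of $\partial A$ is covered by $Cr^{1-d}$ blocks of side comparable to $r$, so it contains at most $Cnr$ vertices. This is the only place where $A$ enters the constants, and the bound is uniform over $\mathcal B$. It follows that

$$\|f_+-f_-\|^2\le Cnr,\qquad \mathcal E(f_\pm)\le Cn\varepsilon^2/r.$$

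Let $Hf$ be the harmonic extension of $f|_S$. The difference $f-Hf$ vanishes on $S$ and is $\mathcal E$-orthogonal to $Hf$. Hence

$$\|f_\pm-Hf_\pm\|^2\le\mathcal E(f_\pm)/\Lambda(S)\le Cnr .$$

The maximum principle gives $Hf_-\le u\le Hf_+$. Therefore $\|u-1_A\|^2\le Cnr$. ∎

**Lemma 4.** *Fix a chart $\Phi$, and suppose $\Phi^{-1}(A)=\{z:z_1<t\}$. Suppose $t$ lies in the middle half of a dyadic interval $I$ of length $r\ge\varepsilon$. Let $\chi:\mathcal M\to[0,1]$ equal $1$ on $\Phi(I\times[0,1]^{d-1})$. Then*

$$\sqrt{\mathrm{err}_A(S)}\ \ge\ c\sqrt r-Cr\sqrt{\frac{|S\cap\{\chi>0\}|+\mathcal E(\chi)}{n\varepsilon^2}},$$

*with constants independent of $A$, $t$ and $\chi$.*

*Proof.* Since $0\le u\le1$ and $Lu=0$ outside $S$,

$$\mathcal E(\chi u)=(\chi^2u)^TLu+\frac12\sum_{x,y}W_{xy}u_xu_y(\chi_x-\chi_y)^2\le C|S\cap\{\chi>0\}|+\mathcal E(\chi).$$

Define a seminorm by $[v]^2=n^{-1}\sum_B\sum_{x\in B}(v_x-\bar v_B)^2$, where $B$ ranges over the $r^{1-d}$ blocks of side $r$ above $I$. Each of these contains one $(r/4)$-block inside $A$ and one outside $A$. Thus $[1_A]^2\ge cr$.

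By (3), $[u]^2=[\chi u]^2\le Cr^2\mathcal E(\chi u)/(n\varepsilon^2)$. The claim follows from $\sqrt{\mathrm{err}_A(S)}\ge[1_A-u]\ge[1_A]-[u]$. ∎

### C. Progress of the greedy rules

Let $S_j=\{x_1,\dots,x_j\}$ be the first $j$ queries of the rule under consideration. Write $\Sigma_j=\Sigma(S_j)$ and $\Lambda_j=\Lambda(S_j)$, with $\Lambda_0=0$. By (2), $\Sigma_j$ is non-increasing and $\Lambda_j$ is non-decreasing.

**Lemma 5.** *For $1\le j<n-1$, the Σ-rule satisfies*

$$\frac1{\Sigma_{j+1}}\ge\frac1{\Sigma_j}+\Big(\sum_x\sqrt{K_{S_j}(x,x)}\Big)^{-2}. \tag{7}$$

*Moreover, $\Lambda_N\ge cN/n$ for $1\le N<n$.*

*Proof.* Let $\Delta_j=\Sigma_j-\Sigma_{j+1}$, with $\Sigma_n=0$. The greedy choice implies, for every $x$,

$$(K_{S_j}\mathbf 1)_x\le\sqrt{\Delta_j\,K_{S_j}(x,x)}. \tag{8}$$

Sum over $x$ and use $1/\Sigma_{j+1}-1/\Sigma_j\ge\Delta_j/\Sigma_j^2$. This gives (7).

By (5), $\Sigma_1\le Cn^2$ and each increment in (7) is at least $c/n^2$. Hence $\Sigma_j\le Cn^2/j$.

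The vector $K_{S_j}\mathbf 1$ decreases entrywise with $j$. So (8) and (5) give $\Delta_j\ge c\|K_{S_N}\mathbf 1\|_\infty^2$ for $j\le N$. Summing over $\lceil N/2\rceil\le j\le N$ yields

$$cN\|K_{S_N}\mathbf 1\|_\infty^2\le\Sigma_{\lceil N/2\rceil}\le Cn^2/N .$$

The norm of a symmetric nonnegative matrix is at most its largest row sum. Thus $\|K_{S_N}\|\le Cn/N$. ∎

For the cutoff rule, we measure progress by a capacity. For $a>0$ and $Q\subset\mathcal M$, let

$$\operatorname{cap}_a(Q)=\min\{\mathcal E(v)+a\|v\|^2:\ v=1\text{ on }Q\cap V\}.$$

This quantity increases with $Q$, and $\operatorname{cap}_a(\mathcal M)=an$.

**Lemma 6.** *Run the cutoff rule until every vertex is labeled. For all $Q\subset\mathcal M$ and $a>0$,*

$$\sum_{j:\,x_{j+1}\in Q}\Big(\frac a{a+\Lambda_j}\Big)^2\frac1{G_a(x_{j+1},x_{j+1})}\le\operatorname{cap}_a(Q). \tag{9}$$

*Moreover, $\Lambda_N\ge cN/n$ for $1\le N<n$.*

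*Proof.* Suppose $x=x_{j+1}\in Q$, and put $P=S_j\cap Q$. The minimizer for $\operatorname{cap}_a(P)$ is $v=\mathbf 1-aG_a^P\mathbf 1$. The minimizer for $P\cup\{x\}$ is

$$v+(1-v_x)\,\frac{G_a^Pe_x}{G_a^P(x,x)}.$$

The two summands are orthogonal with respect to $L+aI$. So adding $x$ raises the capacity by $(1-v_x)^2/G_a^P(x,x)$.

Normalize the eigenvector used at this step so that $\phi_x=1$, taking $\phi=\mathbf 1$ when $j=0$. The greedy choice gives $\phi\le\mathbf 1$ entrywise. Hence

$$1-v_x=a(G_a^P\mathbf 1)_x\ge a(G_a^{S_j}\mathbf 1)_x\ge a(G_a^{S_j}\phi)_x=\frac a{a+\Lambda_j}.$$

Also $G_a^P(x,x)\le G_a(x,x)$. Summing the increments proves (9).

Now take $Q=\mathcal M$ and $a=\Lambda_N$. By (5), $a\ge1/T(S_N)\ge c/n$, so (4) gives $G_a(x,x)\le C$. Each of the first $N$ terms in (9) is then at least $c$. Thus $cN\le n\Lambda_N$. ∎

### D. Proof of Theorem 1

Part (a) follows from Lemmas 3, 5 and 6.

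For (b), let $A_t$ be the ball of radius $R(1+t)$ about $o$, for $t\in[0,1]$. Geodesic polar coordinates give a single chart with $\Phi^{-1}(A_t)=\{z_1<t\}$ for all $t$.

Put $h=\min\{1,\sqrt{n\varepsilon^2/N}\}$, and split $[0,1]$ into $\lceil1/h\rceil$ equal intervals. For one of them, say $J$, the corresponding open annulus contains at most $Nh\le n\varepsilon^2/h$ labels.

Choose a radial $(C/h)$-Lipschitz function $\chi$ that vanishes outside this annulus and equals $1$ over the middle half of $J$. Since $h\ge\varepsilon$, the count in the proof of Lemma 3 gives $\mathcal E(\chi)\le Cn\varepsilon^2/h$.

For a small constant $\gamma$, choose a dyadic $r\in[\gamma h/2,\gamma h]$. Let $I$ be a dyadic interval of length $r$ in the middle half of $J$, and let $t$ be its midpoint. If $N\le\gamma^2n/4$, then $r\ge\varepsilon$. Lemma 4 gives

$$\sqrt{\mathrm{err}_{A_t}(S)}\ge\sqrt r\,(c-C\sqrt\gamma),$$

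which proves (b) for small enough $\gamma$.

For (c), flatten $\partial A$ near one of its points to obtain a chart with $\Phi^{-1}(A)=\{z_1<1/3\}$. The number $1/3$ lies in the middle half of every dyadic interval that contains it. Lemma 4 with $\chi=1$ gives $\sqrt{\mathrm{err}_A(S)}\ge c\sqrt r-C'r$ for a constant $C'$. This is positive for a small fixed $r$. ∎

### E. Proof of Theorem 2

*Step 1: bounds for arbitrary sets.* Take any sets $S$ with $n\varepsilon^2\ll N\ll n$, and pass to a subsequence along which $\nu_S\Rightarrow\nu$. For a positive Lipschitz function $f$, put $v=f-f1_S$.

We have $\mathcal E(f)=O(n\varepsilon^2)=o(N)$ and $\mathcal E(f1_S)\le\sum_{x\in S}D_xf(x)^2$. Thus

$$\mathcal E(v)\le N\Big(\int\rho f^2\,d\nu+o(1)\Big).$$

Since $N=o(n)$, we also have $\mathbf 1^Tv/n\to\int f\,d\mu$ and $\|v\|^2/n\to\int f^2d\mu$. The vector $v$ vanishes on $S$, so

$$(\mathbf 1^Tv)^2\le\Sigma(S)\,\mathcal E(v),\qquad \Lambda(S)\|v\|^2\le\mathcal E(v).$$

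Pass to the limit, and then let $f$ approach $\psi/\sqrt\rho$ uniformly. For every positive continuous $\psi$, we obtain

$$\liminf\frac{N\Sigma(S)}{n^2}\ge\frac{(\int\psi\sqrt\rho\,dx)^2}{\int\psi^2d\nu},\qquad 
\limsup\frac{n\Lambda(S)}N\le\frac{\int\psi^2d\nu}{\int\psi^2dx}. \tag{10}$$

At $\psi=1$, the right sides equal $Z^2$ and $1/|\mathcal M|$ for every $\nu$. These two bounds therefore hold along the full sequence.

Suppose $N\Sigma(S)/n^2\to Z^2$. Then $\psi=1$ maximizes the first ratio in (10). Differentiating in the direction of a continuous function $g$ gives

$$\int g\,d\nu=Z^{-1}\int g\sqrt\rho\,dx.$$

In the same way, $n\Lambda(S)/N\to1/|\mathcal M|$ forces $\nu=dx/|\mathcal M|$. It remains to show that the greedy rules attain these two values, since the exact optimizers do at least as well.

*Step 2: the Σ-rule.* For $j\ge n\varepsilon^2$, Lemma 5 gives $\Lambda_j\ge a:=c\varepsilon^2$. For $\lambda\ge a$,

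$$\frac1\lambda\le\frac1{\lambda+a}+\frac{2a}{(\lambda+a)^2}.$$

Apply this to $L$ restricted to $V\setminus S_j$, and use the entrywise bound $0\le G_a^{S_j}\le G_a$. Since $\theta_1(a)\to0$ and $a\theta_2(a)\to0$, (4) gives

$$K_{S_j}(x,x)\le G_a(x,x)+2a\|G_ae_x\|^2\le\frac1{\rho(x)}+o(1),$$

uniformly in $x$ and $j$. Hence $\sum_x\sqrt{K_{S_j}(x,x)}\le n(Z+o(1))$. Summing (7) over $n\varepsilon^2\le j<N$ yields

$$1/\Sigma_N\ge(1-o(1))\,N/(Z^2n^2).$$

*Step 3: the cutoff rule.* Put $a=N/(n|\mathcal M|)$, so that $a\gg\varepsilon^2$. For closed $Q$, test the capacity with Lipschitz functions that equal $1$ on $Q$ and decrease to $1_Q$. This gives

$$\limsup\frac{\operatorname{cap}_a(Q)}{an}\le\mu(Q).$$

Apply (9) to each closed simplex $Q$ of a triangulation of $\mathcal M$, and use $G_a(x,x)\le1/\rho(x)+o(1)$. We get

$$\limsup\frac1{an}\sum_{j=0}^{n-1}\Big(1+\frac{\Lambda_j}a\Big)^{-2}\le\sum_Q\frac{\mu(Q)}{\min_Q\rho}.$$

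The right side tends to $|\mathcal M|$ as the triangulation is refined. Writing $\ell_n(t)=\Lambda_{\lfloor tN\rfloor}/a$, we conclude that for every fixed $M>1$,

$$\limsup\int_0^M\frac{dt}{(1+\ell_n(t))^2}\le1. \tag{11}$$

Step 1 gives $\limsup\ell_n(t)\le t$ for every $t>0$. Suppose that $\ell_n(1)\le b<1$ along a subsequence. By monotonicity, $\ell_n\le b$ on $[b,1]$. Fatou's lemma and (11) then imply

$$1\ge\int_0^M\frac{dt}{(1+t)^2}+\int_b^1\Big(\frac1{(1+b)^2}-\frac1{(1+t)^2}\Big)dt .$$

The first integral tends to $1$ as $M\to\infty$, and the second is a positive constant. This is a contradiction, so $\ell_n(1)\to1$. ∎

### F. Counting the exceptional queries of a V-design

Let $S$ be a V-design and $x\in S$. In the greedy case, let $S_x$ be the set of queries made before $x$, and set the first query aside. In the exchange case, let $S_x=S\setminus\{x\}$. In both cases, $x$ maximizes the V-score given $S_x$. Write

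$$k_x=K_{S_x}e_x,\qquad m_x=\mathbf 1^Tk_x,\qquad g_x=\|k_x\|^2/K_{S_x}(x,x).$$

We need three bounds on the score $g_x$.

First, the score of any $y\notin S$ is at least $K_{S_x}(y,y)$. By (5),

$$g_x\ge1/D_y\qquad\text{for all }y\notin S. \tag{12}$$

Second, the largest score is at least $\operatorname{tr}(K_{S_x}^2)/\operatorname{tr}K_{S_x}\ge c\|K_{S_x}\|^2/n$. Therefore

$$g_x\ge\frac{c\,\Sigma(S_x)^2}{n^3},\qquad g_x\ge\frac c{n\Lambda(S)^2}. \tag{13}$$

Third, $Lk_x=e_x$ outside $S_x$, while $Lk_x=-Wk_x\le0$ on $S_x$. So $(L+aI)k_x\le e_x+ak_x$ entrywise for every $a>0$. Multiplying by $G_a$ gives

$$0\le k_x\le G_ae_x+aG_ak_x.$$

With $\sigma=\max_y\|G_ae_y\|$, this and (5) yield

$$\|k_x\|\le\|G_ae_x\|+a\sigma m_x,\qquad g_x\le D_x\|k_x\|^2. \tag{14}$$

Fix $\gamma\in(0,1]$. Call a query $x$ *exceptional* if $am_x>\gamma$, or if it is the first greedy query.

**Lemma 7.** *A V-design has at most $2+C\gamma^{-2}n^{3/2}a^2\sigma$ exceptional queries. Every other query satisfies*

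$$g_x\le D_x\big(\|G_ae_x\|+\gamma\sigma\big)^2. \tag{15}$$

*Proof.* Inequality (15) is immediate from (14).

In the exchange case, the vector $k_x/K_{S_x}(x,x)$ is harmonic outside $S$. It equals $1$ at $x$ and $0$ on the rest of $S$. These vectors sum to $\mathbf 1$ over $x\in S$, so (5) gives $\sum_{x\in S}m_x\le Cn$. Hence at most $Can/\gamma$ queries are exceptional. This implies the stated bound, because $\sigma\ge\mathbf 1^TG_ae_y/\sqrt n=1/(a\sqrt n)$.

In the greedy case, we follow the value of $\Sigma$ along the run of the V-rule. The query $x$ lowers $\Sigma$ by $m_x^2/K_{S_x}(x,x)$.

Suppose $am_x>\gamma$. Then (14) gives $\|k_x\|\le2a\sigma m_x/\gamma$, so this decrease is at least $\gamma^2g_x/(4a^2\sigma^2)$. Using (5) and (13), the decrease is at least

$$\max\{p,\ q\,\Sigma(S_x)^2\},\qquad p=\frac{c\gamma^2}{a^2},\quad q=\frac{c\gamma^2}{a^2\sigma^2n^3}.$$

Each such query therefore lowers $\Sigma$ by at least $p$ and raises $1/\Sigma$ by at least $q$. No query raises $\Sigma$.

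Suppose there are $2j$ such queries, and let $\Sigma^*$ be the value just after the $j$th. The first $j$ give $\Sigma^*\le1/(jq)$, and the next $j$ give $\Sigma^*\ge jp$. Hence

$$j\le(pq)^{-1/2}=C\gamma^{-2}n^{3/2}a^2\sigma. \qquad ∎$$

### G. Proof of Theorem 3

*(a)* Take $a=M/\sqrt n$ with a constant $M\ge1$. Then

$$\theta_2(a)=M^{-2}+\begin{cases}M^{d/2-2}(n\varepsilon^4)^{-d/4},&d\le3,\\ o(1),&d\ge4.\end{cases}$$

Given $\gamma$, choose $M$ so large that (4) yields $\|G_ae_x\|\le1/D_x+\gamma$ for all $x$. Then $\sigma\le C$, and Lemma 7 allows at most $C_\gamma\sqrt n$ exceptional queries.

For any other query $x$ and any $y\notin S$, (12) and (15) give

$$1/D_y\le1/D_x+C\gamma .$$

By Lemma 1(a), $\rho(x)\le\rho(y)+C\gamma+o(1)$, where $C$ does not depend on $\gamma$. Choosing $\gamma$ small in terms of $\delta$ proves the claim.

*(b)* Here (1) forces $d\le3$. Take $\gamma=1$ and $a=M\varepsilon^2$ with a constant $M\ge1$. Since $n\varepsilon^4\to0$, (4) gives, for large $n$,

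$$\sigma^2\le\frac{CM^{-1/2}}{n\varepsilon^4},$$

with $C$ independent of $M$. By Lemma 7, at most $2+CM^2n\varepsilon^2$ queries are exceptional.

As $N\gg n\varepsilon^2$, some query is not exceptional. For that query, (13) and (15) give $c/(n\Lambda(S)^2)\le C\sigma^2$. Thus $\Lambda(S)\ge cM^{1/4}\varepsilon^2$.

Since $M$ is arbitrary, $\Lambda(S)/\varepsilon^2\to\infty$. Lemma 3 completes the proof. ∎

### H. Proofs of Theorem 4 and Corollary 1

*(a)* Choose $\delta>0$ with $\mu\{\rho<t_A-2\delta\}>\beta$. For large $n$, some vertex in this set is unlabeled. By Theorem 3(a), the open set $O=\{\rho>t_A-\delta\}$ contains at most $C\sqrt n\le C'n\varepsilon^2$ labels.

The set $O$ meets $\partial A$. Choose a chart inside $O$ with $\Phi^{-1}(A)=\{z_1<1/3\}$. Choose a fixed Lipschitz function $\chi:\mathcal M\to[0,1]$ that equals $1$ on the chart and vanishes outside $O$. Then $\mathcal E(\chi)\le Cn\varepsilon^2$, and Lemma 4 gives $\sqrt{\mathrm{err}_A(S)}\ge c\sqrt r-Cr$. This is positive for a small fixed $r$.

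*(b)* Choose $\delta>0$ with $\mu\{\rho\le t_A+2\delta\}<\beta$. At least $cn$ labeled vertices have density above $t_A+2\delta$. By Theorem 3(a), every unlabeled vertex must then have density above $t_A+\delta$.

An edge between $A$ and its complement has both endpoints within distance $2\varepsilon$ of $\partial A$. For large $n$, both endpoints are therefore labeled. Hence $L1_A=0$ outside $S$, and $u=1_A$.

*(c)* The first paragraph of (a), with $\inf_A\rho$ in place of $t_A$, gives $|S\cap A|\le C\sqrt n$. The vector $1_{S\cap A}$ agrees with all the labels, so

$$\mathcal E(u)\le\mathcal E(1_{S\cap A})\le C\sqrt n.$$

Let $\bar u$ be the mean of $u$. By Lemma 1(c),

$$n^{-1}\|u-\bar u\mathbf 1\|^2\le C/\sqrt{n\varepsilon^4}\to0 .$$

Since $u$ vanishes on $(\beta-o(1))n$ vertices and $\beta>0$, we get $\bar u\to0$. This proves (c).

In Corollary 1, the positive statements are Theorems 1(a) and 3(b). If $n\varepsilon^4\not\to0$, pass to a subsequence on which it is bounded below. Theorem 4(a) applies there with $\beta=0$, because $t_A>\min\rho$ implies $\mu\{\rho<t_A\}>0$. ∎

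## VI. An explicit example

The figures in this section are limits computed from the theorems. Let $\mathcal M$ be the flat torus $\mathbb R^4/\mathbb Z^4$, embedded isometrically in $\mathbb R^8$, and take

$$\rho(z)=1+\tfrac12\cos2\pi z_1,\qquad A=\{|z_1|<1/4\},\qquad \varepsilon=n^{-1/5}.$$

Then $t_A=\inf_A\rho=1$. The critical fraction of labels is

$$\mu\{\rho<1\}=\frac12-\frac1{2\pi}\approx0.341 .$$

By Theorem 4(c), a V-design that labels one third of the dataset misclassifies a limiting fraction $\mu(A)\approx0.659$ of it. This is more than 98% of the unlabeled points. By Theorem 4(b), a V-design that labels 35% of the dataset eventually makes no errors.

On the same graph, Theorem 1 shows that the Σ-rule and the cutoff rule have error $O(n^{-1/10})$ with only $n^{4/5}$ labels.

## VII. Discussions and future work

We have shown that V-optimality and Σ-optimality, which share a submodularity guarantee, can have label complexities of different orders. The trace of the covariance is dominated by the variances of individual vertices, and these are largest where data are sparse. The sum of the entries and the top eigenvalue are governed by large-scale variation, which is what the predictor has to resolve.

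The results concern noiseless labels, the unnormalized Laplacian and fixed-radius graphs on closed manifolds. Several cases remain open. Theorem 3(a) gives no information when the density is constant, since lower-order terms then determine the queries. We expect the same difficulty for normalized Laplacians and nearest-neighbor graphs. We have also not determined the query distribution of V-designs when $n\varepsilon^4\to0$.

Finally, the sampling rules of [4], [5] also use higher powers of the Laplacian. Lemmas 6 and 7 rely on entrywise positivity, which higher powers lack, so those rules require a different argument.

## Appendix: Proof of Lemma 1

*(a)* Weak convergence follows from the strong law of large numbers.

On a ball of radius $O(\varepsilon)$, geodesic and Euclidean distances agree up to a factor $1+O(\varepsilon^2)$. The volume element in normal coordinates is also $1+O(\varepsilon^2)$. Since $\eta$ is monotone and $\rho$ is uniformly continuous, the conditional mean of $D_x$ given $x$ is $\rho(x)+o(1)$, uniformly in $x$.

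Given $x$, the degree is a sum of independent terms in $[0,C/(n\varepsilon^d)]$. Chernoff's inequality bounds the probability of any fixed deviation by $2e^{-cn\varepsilon^d}$. By (1), a union bound over the vertices and the Borel–Cantelli lemma finish the proof.

*(b)* Choose a dyadic $r_0\in[c\varepsilon,\varepsilon/4]$ so small that any two face-adjacent $r_0$-blocks have a union of diameter at most $\varepsilon/2$. Call these blocks *cells*, and put $k=n\varepsilon^d$.

There are $O(\varepsilon^{-d})$ cells, each of mass comparable to $\varepsilon^d$. By Chernoff's inequality and Borel–Cantelli, every cell has between $ck$ and $Ck$ vertices. The counts for larger blocks follow by addition.

Distinct vertices in the same cell or in adjacent cells are joined with weight at least $c/k$. The pairwise formula for the variance and Jensen's inequality therefore give

$$\sum_Q\sum_{x\in Q}(v_x-\bar v_Q)^2+k\sum_{Q\sim Q'}(\bar v_Q-\bar v_{Q'})^2\le C\mathcal E(v), \tag{16}$$

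where $Q,Q'$ range over cells and $\sim$ denotes adjacency.

The cells of an $r$-block $B$ form a grid $\{1,\dots,m\}^d$ with $m=r/r_0$. The spectral gap of this grid is $4\sin^2(\pi/(2m))\ge4/m^2$. Let $b$ be the average of the cell means in $B$. Then

$$\sum_{x\in B}(v_x-\bar v_B)^2\le\sum_{x\in B}(v_x-b)^2\le2\sum_{Q\subset B}\sum_{x\in Q}(v_x-\bar v_Q)^2+Ckm^2\sum_{\substack{Q\sim Q'\\Q,Q'\subset B}}(\bar v_Q-\bar v_{Q'})^2 .$$

Summing over $B$ and applying (16) proves (3).

*(c)* Cover $\mathcal M$ by the interiors of finitely many charts. By (3) with $r=1$, the sum of squared deviations of $v$ from its mean on each chart is at most $C\varepsilon^{-2}\mathcal E(v)$.

Two charts whose interiors overlap share at least $cn$ vertices. The squared difference of their means is therefore at most $C\mathcal E(v)/(n\varepsilon^2)$. Since $\mathcal M$ is connected, the same bound holds, with a larger constant, for any two charts.

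Thus $\|v-b\mathbf 1\|^2\le C\varepsilon^{-2}\mathcal E(v)$ for some constant $b$. If $\mathbf 1^Tv=0$, then $\|v\|\le\|v-b\mathbf 1\|$, which proves (c). ∎
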